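# Exact Recovery and Optimal Localization of Mean Shifts in High-Dimensional Vector Autoregressions

Claude

*Autonomous unpublished manuscript*

**Abstract:** We determine how accurately a mean shift can be dated in a $p$-dimensional Gaussian vector autoregression (VAR) with unknown, unchanging dynamics. For $n$ observations, Sun, Karmakar and Michailidis (2026) obtained the localization rate $(1+b_n)/\delta^2$, where $\delta$ is the standardized jump of the VAR intercept and $b_n$ is the cost of estimating a sparse filter. Their theorem needs $n\delta^2\gg p\log n$ and an alignment condition on the transient that filtering creates after the change. We construct an estimator with error $O_P(R)$, where $R=\delta^{-2}+p/(n\delta^4)$. The term $b_n$ and the alignment condition disappear, consistency holds down to the minimax boundary $n\delta^2\gg\sqrt p$, and dense dynamics are allowed.

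Our main finding is that the transient produces an all-or-nothing transition. Let $J$ be its energy. Under the hypotheses of the earlier theorem, with $\delta\to0$, our estimator returns the *exact* date with probability at least $\Phi(\sqrt J-\sqrt{2\log R})-o(1)$. Asymptotically, no estimator has error $o(R)$ with larger worst-case probability, even if it is given every parameter except the date. The error can thus be zero while the earlier bound diverges polynomially.

For $m_0$ changes, local application of the estimator localizes all of them simultaneously at the price of a factor $\log(em_0)$.

## 1 Introduction

Large panels of economic time series are often persistent, and a VAR is the standard description of that persistence. It affects the dating of a level shift in two opposite ways. Local averages of a persistent series are noisy, which hides the shift. However, such a series is predictable one step ahead, which exposes an abrupt move. We quantify the balance between these effects when the dynamics must be estimated.

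We use the model of Sun, Karmakar and Michailidis (2026), henceforth SKM:
$$
y_t=\eta_1+\Delta_\eta\mathbf 1\{t>\tau\}+e_t,\qquad e_t=\sum_{i=1}^dA_ie_{t-i}+\varepsilon_t,\qquad t=1,\dots,n, \tag{1.1}
$$
with $\varepsilon_t\sim N(0,\sigma^2\mathbf I_p)$. Let $A(z)=\mathbf I_p-\sum_iA_iz^i$ and $\Delta_\mu=A(1)\Delta_\eta$. Filtering with the true coefficients gives
$$
y_t-\sum_{i=1}^dA_iy_{t-i}=A(1)\eta_1+\Delta_\mu\mathbf 1\{t>\tau\}+c_{t-\tau}+\varepsilon_t, \tag{1.2}
$$
where $c_q=\sum_{i=q}^dA_i\Delta_\eta$ for $1\le q\le d$, and $c_q=0$ otherwise. The vectors $c_q$ form the *transition layer*. Our results are expressed through
$$
\delta=\frac{\|\Delta_\mu\|}{\sigma},\qquad J=\frac1{\sigma^2}\sum_{q=1}^d\|c_q\|^2,\qquad R=\frac1{\delta^2}+\frac p{n\delta^4}. \tag{1.3}
$$

Least squares dating of the unfiltered series was studied by Bai (1994, 2010) and Bhattacharjee et al. (2019). SKM fit two means to the series filtered by a Lasso estimate. Their Theorem 2.1 gives error $O_P((1+b_n)/\delta^2)$, where $b_n\gtrsim s^2\log^2(np)/n$ and $s$ bounds the total number of nonzero coefficients. It assumes $n\delta^2\gg p\log n$, a separate signal condition for a preliminary estimator, and an alignment condition between $\Delta_\mu$ and the $c_q$. Their Appendix F proposes fitting the transition layer and proves that the resulting population criterion identifies $\tau$, but gives no rate.

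Weaker signals have been treated under weaker dependence. For independent data, Wang and Shao (2023) obtained the term $p/(n\delta^4)$ with a U-statistic. For possibly non-Gaussian series with well-conditioned long-run covariance, Theorem 7 of Wang, Zhou, Liu and Feng (2026) gives a bound of order $\sqrt{nR}$ in our notation.

The transition layer also has a history in fixed dimension. Saikkonen et al. (2006) study the dating of level shifts in a VAR, and Chakar et al. (2017) remove the artifacts of AR(1) filtering by post-processing. Romano et al. (2022) prove exact recovery for a scalar AR(1) under infill asymptotics, where $J\asymp n$, and observe that thresholding squared differences at the scale $\log n$ suffices there. We are not aware of an earlier sharp threshold, even for $p=1$.

Our first contribution is an estimator with error $O_P(R)$ for *any* filter whose relative error is at most $1/2$. Our second and main contribution concerns the probability of exact recovery. When $R\to\infty$, we give matching upper and lower bounds that identify its optimal value as
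$$
\pi_n=\Phi\bigl(\sqrt J-\sqrt{2\log R}\bigr). \tag{1.4}
$$
Informally, the intercept jump narrows the search to about $R$ dates. Among these, the transition layer is a spike of height $\sqrt J$, which competes with a maximum of $R$ standard normal variables.

Section 2 treats one change and Section 3 treats several. Section 4 concludes, and all proofs are in the Appendix.

**Notation:** $\|\cdot\|$ is the Euclidean or operator norm and $\|\cdot\|_F$ the Frobenius norm. For a matrix function, $\|F\|_\infty=\sup_{|z|=1}\|F(z)\|$. Intervals of time consist of integers, and $\bar y_I$ is the average over $I$. We write $\Phi$ for the standard normal distribution function and $\log_+u=\max(\log u,0)$. The dimension, coefficients and means may depend on $n$.

## 2 Single change point detection

**Assumption 2.1.** The innovations are i.i.d. $N(0,\sigma^2\mathbf I_p)$, the order $d$ is fixed, $\det A(z)\ne0$ for $|z|\le1$, and $e_t$ is the stationary solution.

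**Assumption 2.2.** We have $\Delta_\eta\neq0$ and $\tau\in\mathcal T_n=[c^*n,(1-c^*)n]$ for a fixed $c^*\in(0,1/2)$.

We measure dependence by
$$
\gamma=\|A^{-1}\|_\infty,\qquad \kappa=\|A\|_\infty\|A^{-1}\|_\infty .
$$
In the notation of SKM, $\gamma\le\gamma_p$ and $\kappa^2=\mu_{\max}(A)/\mu_{\min}(A)$. Both quantities may diverge. Let $B=(A_1,\dots,A_d)^\top$.

### 2.1 A 3-step estimator for a single change point

Put $N=\lfloor c^*n/8\rfloor$ and define six blocks, separated by gaps of length $N$:
$$
\begin{gathered}
I_0=(0,N],\qquad I_1=(2N,3N],\qquad I_2=(4N,5N],\qquad W=(6N,n-6N],\\
I_2'=(n-5N,n-4N],\qquad I_1'=(n-3N,n-2N].
\end{gathered}
$$
Only $W$ contains the change, so no preliminary location is needed.

**Step 1: estimation of the filter.** Compute $\widehat A(z)=\mathbf I_p-\sum_i\widehat A_iz^i$ from $I_0$ by any method, and define $\widehat B$ accordingly. Our examples minimize
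$$
\frac1{N-d}\sum_{t=d+1}^N\Bigl\|y_t-\mu-\sum_iA_iy_{t-i}\Bigr\|^2+\lambda\|\operatorname{vec}B\|_1 \tag{2.1}
$$
over $(\mu,B)$. The relative error of the filter is $\widehat\omega=\|\widehat AA^{-1}-\mathbf I_p\|_\infty$.

**Step 2: projection.** Let $\widetilde\Delta=\bar y_{I_1'}-\bar y_{I_1}$. Let $\Pi$ be the orthogonal projection onto the span of $\widetilde\Delta,\widehat A_1\widetilde\Delta,\dots,\widehat A_d\widetilde\Delta$.

**Step 3: matching the projected transition.** Let $\widehat\Delta=\bar y_{I_2'}-\bar y_{I_2}$ and $\widehat Y_t=y_t-\sum_i\widehat A_iy_{t-i}$. Define the template
$$
\widehat s_j=\widehat A(1)\widehat\Delta\,\mathbf 1\{j\ge1\}+\mathbf 1\{1\le j\le d\}\sum_{i=j}^d\widehat A_i\widehat\Delta ,
$$
and set
$$
\widehat\tau\in\arg\min_{k\in\mathcal T_n}L(k),\qquad L(k)=\sum_{t=7N+1}^{n-7N}\bigl\|\Pi\bigl(\widehat Y_t-\widehat A(1)\bar y_{I_2}-\widehat s_{t-k}\bigr)\bigr\|^2 . \tag{2.2}
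$$

**Remark 1.** The template is the one in Appendix F of SKM, and learning a projection on a separate sample follows Wang and Samworth (2018). Here the projection keeps both the intercept jump and the transition layer. The template is then estimated from fresh data in at most $d+1$ dimensions, so its error does not grow with $p$. Steps 2 and 3 need neither $\sigma$ nor a penalty.

### 2.2 Theoretical guarantees for the estimator $\widehat\tau$

#### 2.2.1 Estimation of the VAR filter (Step 1)

**Proposition 2.1.** *Suppose Assumptions 2.1 and 2.2 hold. Let $x\ge1$ and $\ell=x+\log p$, and consider one of the following cases.*

*(a) $B$ is unrestricted, $\lambda=0$, and $r_n=\sqrt{\kappa(p+x)/n}$.*

*(b) $B$ has at most $s\ge1$ nonzero entries, $\lambda=C_\lambda\sigma^2\gamma\sqrt{\ell/n}$ for a large fixed $C_\lambda$, and $r_n=\kappa^2\sqrt{s\ell/n}$.*

*(c) Every row and column of $B$ has at most $D\ge1$ nonzero entries, $\lambda$ is as in (b), estimated entries of modulus at most $3\|A\|_\infty^2\lambda\sqrt D/\sigma^2$ are set to zero, and $r_n=\kappa^2\sqrt{D^3\ell/n}$.*

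*There are constants $c,C>0$ such that, if $r_n\le c$, then $\widehat\omega\le Cr_n$ with probability at least $1-Ce^{-x}$. In case (b), also $\gamma\|\widehat B-B\|_F\le Cr_n$ on this event.*

The Lasso argument follows Basu and Michailidis (2015). Case (a) uses Lemma B.1, which shows that every stable VAR forgets its past on the time scale $\kappa$. Details are in Appendix B.

#### 2.2.2 Change point localization (Steps 2 and 3)

**Assumption 2.3.** We have $\kappa^2+\kappa\log p=o(n)$ and $P(\widehat\omega>1/2)\to0$.

**Theorem 2.1.** *Suppose Assumptions 2.1 and 2.2 hold.*

*(i) There are $c,C>0$, depending only on $d$ and $c^*$, such that for $1\le x\le cn/\kappa^2$,*
$$
P\bigl(|\widehat\tau-\tau|>CxR\bigr)\le Ce^{-x}+P(\widehat\omega>1/2)+C\sqrt p\,e^{-cn/\kappa}. \tag{2.3}
$$
*In particular, $|\widehat\tau-\tau|=O_P(R)$ under Assumption 2.3.*

*(ii) Suppose also that Assumption 2.3 holds, $R=o(n)$, $J\to\infty$, and*
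$$
\widehat\omega\Bigl(1+\frac\delta{\sqrt J}\Bigr)+\frac{\gamma^2\|\widehat B\|_F^2}{nJ}=o_P(\epsilon_n) \tag{2.4}
$$
*for a positive sequence $\epsilon_n\to0$. Then*
$$
P(\widehat\tau=\tau)\ge\Phi\Bigl((1-\epsilon_n)\sqrt J-\sqrt{2\log_+R}\Bigr)-o(1). \tag{2.5}
$$

The proof has three parts. First, Lemma B.1 replaces the six blocks by independent copies. We can then condition on the filter instead of taking a supremum over its possible errors, which is why $b_n$ disappears. Second, Lemma C.1 shows that the projection retains a squared jump of order at least $1/R$ and, under (2.4), almost all of $J$.

Third, Proposition D.1 analyzes the projected criterion. Fitting the transition layer adds noise of size $\sqrt J$ at every candidate date, and a union bound against the true date loses a factor $\log R$. We avoid this loss by comparing a distant candidate with the best *nearby wrong* candidate, so that the leading terms of the two Gaussian maxima cancel.

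#### 2.2.3 Optimality

**Theorem 2.2.** *Suppose $R\to\infty$ and $R=O(n)$. Let $0\le w_n=o(R)$, and let $\pi_n$ be as in (1.4).*

*(i) Fix any sequence of parameters $(A,\eta_1,\Delta_\eta,\sigma)$ satisfying Assumption 2.1 and $p=O(n\delta^2)$. Every estimator $\widetilde\tau$, even one that uses these parameters, satisfies*
$$
\inf_{\tau\in\mathcal T_n}P\bigl(|\widetilde\tau-\tau|\le w_n\bigr)\le\pi_n+o(1). \tag{2.6}
$$

*(ii) Let $p\to\infty$, and let $\delta>0$ and $J\ge0$ be given sequences of numbers. There is a stable VAR(1) matrix with at most one nonzero entry for which (2.6) holds when the infimum also ranges over all means with $\delta\le\|\Delta_\mu\|/\sigma\le2\delta$ and transition energy $J$.*

Taking $J=0$ in (ii) shows that the worst-case rate $R$ cannot be improved. Since $R=o(n)$ exactly when $n\delta^2/\sqrt p\to\infty$, the signal requirement for consistency is also sharp.

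The proof, in Appendix E, moves the intercept jump to a fixed date at negligible cost. It then applies a truncated second moment argument to the remaining spike. That device is classical in Gaussian detection (Ingster and Suslina, 2003). See Niles-Weed and Zadik (2020) for all-or-nothing transitions in other Gaussian models.

**Corollary 2.1.** *Suppose Assumptions 2.1 and 2.2 hold, $B$ has at most $s\ge1$ nonzero entries, and*
$$
p=O(n\delta^2),\qquad \kappa^2\sqrt{\frac{s\log(np)}n}\Bigl(1+\frac{\sqrt J}\delta\Bigr)\to0. \tag{2.7}
$$
*These conditions follow from the hypotheses of Theorem 2.1 of SKM. Use the filter of Proposition 2.1(b) with $x=\log n$. Then:*

*(i) $|\widehat\tau-\tau|=O_P(\delta^{-2})$.*

*(ii) If $\delta\to0$, then $\inf_\tau P(\widehat\tau=\tau)=\pi_n+o(1)$, and this is optimal.*

*(iii) Some estimator recovers $\tau$ exactly with probability tending to one, uniformly over $\mathcal T_n$, if and only if*
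$$
\delta+\sqrt J-\sqrt{2\log_+\delta^{-2}}\to\infty .
$$
*In that case $\widehat\tau$ does so.*

**Remark 2 (Role of sparsity).** For bounded $\kappa$, the bound of SKM has order $\delta^{-2}$ only if $s\log(np)=O(\sqrt n)$. Theorem 2.1(i) applies as soon as $s\log(np)=o(n)$, or $D^3\log(np)=o(n)$, or $p=o(n)$. The second case includes banded systems with far more than $n$ nonzero coefficients.

When $\|\Delta_\eta\|$ and $\|A\|_\infty$ are bounded, sparsity can be dropped altogether. In that case the signal condition $n\|\Delta_\eta\|^2/(p\gamma_p^2)\to\infty$ of SKM already implies $p\kappa^2=o(n)$ and $R\sim\delta^{-2}$. Least squares in Step 1 then gives the rate $\delta^{-2}$.

**Remark 3 (Example: a persistent VAR(1)).** Let $A_1=(1-n^{-\vartheta})\mathbf I_p$ with $0<\vartheta<1/2$ and $p\le n^{1-2\vartheta}$, and let $\|\Delta_\eta\|^2=K\sigma^2\log n$. Then $J\sim K\log n$ and $R\sim n^{2\vartheta}/(K\log n)$. Unrestricted least squares satisfies Assumption 2.3 and (2.4). Hence $P(\widehat\tau=\tau)\to1$ if $K>4\vartheta$, whereas the optimal error has order $n^{2\vartheta}/\log n$ if $K<4\vartheta$. The theorem of SKM covers fixed $p$ with $\vartheta<1/8$, and gives $n^{2\vartheta}/\log n$ for every $K$.

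## 3 Multiple Change-Point Detection

Suppose the mean changes at $\tau_1<\dots<\tau_{m_0}$, and let $\Delta_n$ be the length of the shortest regime. Let $\delta_j$ be the standardized intercept jump at $\tau_j$, and put $R_j=\delta_j^{-2}+p/(\Delta_n\delta_j^4)$.

**Assumption 3.1.** Preliminary estimates $\check\tau_1<\dots<\check\tau_{\check m}$ satisfy $\check m=m_0$ and $\max_j|\check\tau_j-\tau_j|\le\Delta_n/20$ with probability tending to one.

Proposition 3.2 of SKM supplies such estimates under its hypotheses. Let $H$ be the largest power of two not exceeding one eighth of the shortest estimated regime length. Let $t_j$ be a multiple of $H$ nearest to $\check\tau_j$. We obtain $\widehat\tau_j$ by applying Section 2.1 to $(t_j-4H,t_j+4H]$, with $c^*=1/4$ and a filter from Proposition 2.1 with $x=2\log n$.

**Theorem 3.1.** *Suppose Assumptions 2.1 and 3.1 hold and $\kappa^2\log n+\kappa\log p=o(\Delta_n)$. Suppose the rate $r_n$ of the chosen filter, evaluated at sample size $\Delta_n$ and $x=2\log n$, tends to zero. Then*
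$$
\max_{1\le j\le m_0}\frac{|\widehat\tau_j-\tau_j|}{R_j}=O_P\bigl(\log(em_0)\bigr).
$$

**Remark 4.** For bounded $m_0$, the hypotheses of Theorem 3.1 of SKM imply ours, together with $\Delta_n\asymp n$ and $R_j\sim\delta_j^{-2}$. Their rate $(\log n+b_{m,n})/\min_j\delta_j^2$ then improves to $1/\min_j\delta_j^2$. For diverging $m_0$ the hypotheses are not nested, because we fit the filter locally and they pool the regimes. For independent scalar data, a logarithmic factor in the number of changes appears in Verzelen et al. (2023).

## 4 Conclusion

Estimating the VAR filter need not affect the localization rate, and the transition layer needs no alignment condition. For small intercept jumps, the energy of that layer decides between exact recovery and an error of order $R$. Our results concern the new estimator (2.2), not the two-mean estimator of SKM. Like theirs, they assume isotropic Gaussian innovations, and the sparse filters use tuning constants that depend on the dynamics. Sample splitting costs constant factors, and we have not studied finite-sample performance.

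# Appendix

## A Conventions for the proofs

We rescale so that $\sigma=1$. Constants $c,C$ depend only on $d$, $c^*$ and, for the Lasso, $C_\lambda$. The smallness conditions in the statements allow us to assume $N\ge2d$. Spectral densities are normalized so that $\varepsilon_t$ has density $\mathbf I_p$. For vector sequences, $\langle w,\xi\rangle=\sum_tw_t^\top\xi_t$ and $\|w\|^2=\langle w,w\rangle$.

Each coefficient of a matrix power series $F$ has norm at most $\|F\|_\infty$. In particular, $\|A\|_\infty\ge1$ and $\gamma\ge1$. By Parseval's identity, every finitely supported $w$ satisfies
$$
\|A\|_\infty^{-2}\|w\|^2\le\operatorname{Var}\langle w,e\rangle\le\gamma^2\|w\|^2. \tag{A.1}
$$
For $Z\sim N(0,\Sigma)$, Lemma 1 of Laurent and Massart (2000) gives, with probability at least $1-2e^{-x}$,
$$
\bigl|\|Z\|^2-\operatorname{tr}\Sigma\bigr|\le2\sqrt{x\|\Sigma\|\operatorname{tr}\Sigma}+2x\|\Sigma\|. \tag{A.2}
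$$

## B Step 1: Estimation of the filter

### B.1 Memory of a stable VAR

Let $X_t=(e_{t-1}^\top,\dots,e_{t-d}^\top)^\top$ and $\Gamma=\operatorname{Cov}(X_t)$. By (A.1), $\|A\|_\infty^{-2}\mathbf I\preceq\Gamma\preceq\gamma^2\mathbf I$.

**Lemma B.1.** *The spectral density of $\Gamma^{-1/2}X_t$ has norm at most $C\kappa$. The joint law of the six blocks is within total variation $C\sqrt p\,e^{-cn/\kappa}$ of the product of their marginal laws.*

*Proof.* Let $\mathcal A$ be the companion matrix and $M=\Gamma^{-1/2}\mathcal A\Gamma^{1/2}$. The lag-$k$ autocovariance of $\Gamma^{-1/2}X_t$ is $M^k$, so $\|M\|\le1$.

Any linear form in $X_{t+1}$ can be written as $\sum_{j\ge0}g_j\varepsilon_{t-j}$, where $g(z)=v(z)A(z)^{-1}$ and $v$ is a row polynomial of degree less than $d$. Differentiating gives $g'=(v'-gA')A^{-1}$. On the unit circle,
$$
\|v'\|_{L^2}\le d\|v\|_{L^2}\le d\|A\|_\infty\|g\|_{L^2},\qquad \|A'\|_\infty\le d^2\|A\|_\infty .
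$$
Therefore $\sum_jj^2\|g_j\|^2\le(2d^2\kappa)^2\sum_j\|g_j\|^2$.

By the Markov property, the conditional expectation of the linear form given $X_{t+1-k}$ has variance $\sum_{j\ge k}\|g_j\|^2$. Hence $\|M^k\|\le2d^2\kappa/k$, and submultiplicativity yields $\|M^k\|\le2e^{-ck/\kappa}$. Summing over $k$ proves the first claim.

Since $(X_t)$ is Markov, the total variation distance from independence between $(X_t)_{t\le1}$ and $(X_t)_{t\ge N+1}$ equals that between $X_1$ and $X_{N+1}$. If $\|M^N\|\le1/2$, the mutual information of this pair is
$$
-\tfrac12\log\det\bigl(\mathbf I-M^N(M^N)^\top\bigr)\le dp\|M^N\|^2 .
$$
By Pinsker's inequality the distance is at most $2\sqrt{dp}\,\|M^N\|$, a bound that is trivial when $\|M^N\|>1/2$. Applying it at each of the five gaps proves the second claim. ∎

### B.2 Proof of Proposition 2.1

Let $X$ and $E$ have rows $X_t^\top$ and $\varepsilon_t^\top$ for $d<t\le N$, and let $G$ be the centering matrix. After the intercept is profiled out, (2.1) has Gram matrix and score
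$$
\widehat\Gamma=X^\top GX/(N-d),\qquad U=X^\top GE/(N-d).
$$

Fix $u$ with $u^\top\Gamma u=1$ and a unit vector $w$. By Lemma B.1 and (A.1), the covariance of $Xu$ has trace $N-d$ and norm at most $T_u=\min(C\kappa,d\gamma^2\|u\|^2)$. For $1\le x'\le cn/\kappa$, (A.2) and Gaussian tails give, with probability at least $1-Ce^{-x'}$,
$$
\bigl|\|Xu\|^2-(N-d)\bigr|+|\mathbf 1^\top Xu|\le C\sqrt{nT_ux'},\qquad |\mathbf 1^\top Ew|\le C\sqrt{nx'}.
$$
Because $X_t$ is determined by past innovations, $\exp(bu^\top X^\top Ew-b^2\|Xu\|^2/2)$ has mean one for every real $b$. Taking $b=\pm\sqrt{x'/n}$ shows that also $|u^\top X^\top Ew|\le C\sqrt{nx'}$, outside an event of probability $Ce^{-x'}$. Since $T_ux'\le n$, we obtain
$$
|u^\top(\widehat\Gamma-\Gamma)u|\le C\sqrt{T_ux'/n},\qquad |u^\top Uw|\le C\sqrt{x'/n}. \tag{B.1}
$$

*Case (a).* Apply (B.1) with $x'=C(p+x)$, letting $\Gamma^{1/2}u$ and $w$ range over $1/4$-nets of the unit spheres. This gives $\widehat\Gamma\succeq\Gamma/2$ and $\|\Gamma^{-1/2}U\|\le C\sqrt{(p+x)/n}$. Thus
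$$
\|\Gamma^{1/2}(\widehat B-B)\|\le C\sqrt{(p+x)/n}.
$$
The process $(\widehat B-B)^\top X_t$, with $\widehat B$ held fixed, has transfer function $\mathbf I-\widehat AA^{-1}$. Lemma B.1 therefore gives $\widehat\omega^2\le C\kappa\|\Gamma^{1/2}(\widehat B-B)\|^2$.

*Cases (b) and (c).* Each column of $B$ has at most $k$ nonzero entries, where $k=s$ or $k=D$. Rescale (B.1) to Euclidean unit vectors. Apply it to coordinate vectors with $x'=C\ell$, and to nets of the $2k$-sparse unit vectors with $x'=Ck\ell$. With probability at least $1-Ce^{-x}$, all entries of $U$ have modulus at most $\lambda/4$. On the same event, all principal submatrices of $\widehat\Gamma-\Gamma$ of order at most $2k$ have norm at most
$$
C\gamma^2\sqrt{k\ell/n}\le\|A\|_\infty^{-2}/50 .
$$

Let $u$ be the Lasso error in a column with support $S$. Comparing objective values gives
$$
u^\top\widehat\Gamma u\le\tfrac32\lambda\|u_S\|_1-\tfrac12\lambda\|u_{S^c}\|_1,
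$$
so $\|u\|_1\le4\sqrt k\|u\|$. Sort the coordinates of $u$ by modulus and split them into groups of size $k$. The Euclidean norms of the groups sum to at most $\|u\|+\|u\|_1/\sqrt k\le5\|u\|$. Hence $u^\top\widehat\Gamma u\ge\|u\|^2/(2\|A\|_\infty^2)$, and
$$
\|u\|\le3\|A\|_\infty^2\lambda\sqrt{|S|}.
$$
Summing squares over the columns and using $\widehat\omega\le\sqrt d\,\gamma\|\widehat B-B\|$ proves (b).

In case (c), every entrywise error is at most the threshold $t=3\|A\|_\infty^2\lambda\sqrt D$. After thresholding, the error is supported on the support of $B$ and its entries have modulus at most $2t$. Its absolute row and column sums, and hence its operator norm, are at most $2Dt$. This proves (c). ∎

## C Step 2: Signal retained by the projection

In Appendices C and D the six blocks are independent, and we condition on a filter with $\widehat\omega\le1/2$. Write $\Pi\widehat s_t=a\mathbf 1\{t\ge1\}+v_t$, where $a=\Pi\widehat A(1)\widehat\Delta$ and $v$ is supported on $[1,d]$. Define the calibration errors
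$$
\beta'_t=\begin{cases}-\Pi\widehat A(1)\bar e_{I_2},&t\le0,\\-\Pi\widehat A(1)\bar e_{I_2'},&t\ge1,\end{cases}\qquad
\beta''_t=\mathbf 1\{1\le t\le d\}\,\Pi\sum_{i=t}^d\widehat A_i(\Delta_\eta-\widehat\Delta).
$$

**Lemma C.1.** *If $x\ge1$ and $x(R+\kappa^2)\le cn$, then with probability at least $1-Ce^{-x}$,*
$$
\|a\|^2\ge\frac1{CR},\qquad\sup_t\|\beta'_t\|\le C\sqrt{x/n},\qquad\|\beta''\|\le C\kappa\sqrt{x/n}. \tag{C.1}
$$
*Under the hypotheses of Theorem 2.1(ii), also $\|v\|\ge(1-o_P(\epsilon_n))\sqrt J-o_P(1)$.*

*Proof.* For a block $I$ of length $N$,
$$
A(1)\sum_{t\in I}e_t=\sum_{t\in I}\varepsilon_t+\sum_{i=1}^dA_i\sum_{t\in I}(e_{t-i}-e_t).
$$
Each inner sum telescopes to $2i$ terms. By (A.1), the left side has covariance at most $C(N+\kappa^2)\mathbf I$. Since $\|\widehat AA^{-1}\|_\infty\le3/2$ and $\kappa^2\le n$, each of the four averaging blocks satisfies
$$
\operatorname{Cov}(\widehat A(1)\bar e_I)\preceq\frac Cn\mathbf I,\qquad\operatorname{Cov}(\widehat A_i\bar e_I)\preceq\frac{C\kappa^2}n\mathbf I. \tag{C.2}
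$$
The projection $\Pi$ has rank at most $d+1$ and is independent of the blocks $I_2,I_2'$. The last two bounds in (C.1) follow from (A.2).

Put $f=\widehat A(1)\Delta_\eta$ and $\zeta=\widehat A(1)(\widetilde\Delta-\Delta_\eta)$. Then $\delta/2\le\|f\|\le3\delta/2$, and $f+\zeta$ lies in the range of $\Pi$. Note that $x/n\le c\delta^2$. By (C.2), with probability at least $1-Ce^{-x}$ we have $|f^\top\zeta|\le\delta^2/8$ and $\|\zeta\|^2\le C(p+x)/n$. Consequently,
$$
\|\Pi f\|^2\ge\frac{(f^\top(f+\zeta))^2}{\|f+\zeta\|^2}\ge\frac{\delta^4}{C(\delta^2+p/n)}=\frac1{CR}.
$$
Since $\|a-\Pi f\|\le C\sqrt{x/n}$, the first bound in (C.1) holds when $c$ is small enough.

For the last claim, let $\widehat c_q=\sum_{i\ge q}\widehat A_i\Delta_\eta$ for $1\le q\le d$, so that $v=\Pi\widehat c-\beta''$. Parseval's identity gives
$$
\sum_i\|(\widehat A_i-A_i)\Delta_\eta\|^2\le\widehat\omega^2\Bigl(\|\Delta_\eta\|^2+\sum_i\|A_i\Delta_\eta\|^2\Bigr)\le C\widehat\omega^2(J+\delta^2),
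$$
because $\Delta_\eta=\Delta_\mu+c_1$ and $A_i\Delta_\eta=c_i-c_{i+1}$. By (2.4), $\|\widehat c\|\ge(1-o_P(\epsilon_n))\sqrt J$.

Next, $(\mathbf I-\Pi)\widehat A_i\widetilde\Delta=0$, so
$$
\|(\mathbf I-\Pi)\widehat c\|^2\le C\sum_i\|\widehat A_i(\widetilde\Delta-\Delta_\eta)\|^2 .
$$
The conditional mean of the right side is at most $C\gamma^2\|\widehat B\|_F^2/n=o_P(\epsilon_nJ)$. Pythagoras' theorem and $\|\beta''\|=o_P(1)$ finish the proof. ∎

## D Step 3: Localization on the projected series

### D.1 The projected criterion

Shift time so that $\tau=0$. Put
$$
\xi_t=\Pi\Bigl(e_t-\sum_i\widehat A_ie_{t-i}\Bigr),\qquad \varphi_t=a\mathbf 1\{t\ge1\}+v_t,\qquad g_h=\varphi_{\cdot-h}-\varphi .
$$
The residual in (2.2) at candidate $h$ is $\xi+\beta'+\beta''-g_h$, and the range of summation contains the support of $g_h$. Thus $\widehat h=\widehat\tau-\tau$ maximizes
$$
\Lambda(h)=\tfrac12\{L(0)-L(h)\}=\langle g_h,\xi+\beta'+\beta''\rangle-\tfrac12\|g_h\|^2
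$$
over an interval containing zero.

We now condition on all five outer blocks, and extend the errors on $W$ to a stationary process on $\mathbb Z$ independent of those blocks. Then $\xi$ is a stationary centered Gaussian sequence. The singular values of $\widehat AA^{-1}$ lie in $[1-\widehat\omega,1+\widehat\omega]$. Hence every finitely supported $w$ with values in the range of $\Pi$ satisfies
$$
(1-\widehat\omega)^2\|w\|^2\le\operatorname{Var}\langle w,\xi\rangle\le(1+\widehat\omega)^2\|w\|^2. \tag{D.1}
$$

Assume $a\ne0$, as holds on (C.1), and define
$$
\alpha=\|a\|,\qquad\nu=\|v\|,\qquad m=\lceil\alpha^{-2}\rceil,\qquad\theta=\max\Bigl\{\sup_t\|\beta'_t\|/\alpha,\ \|\beta''\|\Bigr\}.
$$
Write $g_h=f_h+v_{\cdot-h}-v$, where $f_h$ equals $-\operatorname{sgn}(h)a$ on $(\min(0,h),\max(0,h)]$ and vanishes elsewhere. Set $S_h=\langle f_h,\xi\rangle$ and $V_h=\langle v_{\cdot-h},\xi\rangle$. The sequence $V_h$ is stationary, with standard deviation $\bar\nu\in[\nu/2,(1+\widehat\omega)\nu]$.

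### D.2 Deterministic separation

**Lemma D.1.** *Suppose $\theta\le\theta_0:=1/(4d+8)$. For $h\ne0$,*
$$
\Lambda(h)\le S_h+V_h-V_0-c_\circ(|h|\alpha^2+\nu^2)+1, \tag{D.2}
$$
*where $c_\circ\in(0,1/4]$ depends only on $d$. For $|h|\ge d$, with $\Xi=-V_0-\nu^2-\langle v,\beta''\rangle$,*
$$
\bigl|\Lambda(h)-\bigl(\Xi+S_h+V_h-\tfrac12|h|\alpha^2\bigr)\bigr|\le\tfrac14|h|\alpha^2+C\alpha(1+\nu). \tag{D.3}
$$

*Proof.* We use the telescoping argument of Lemma F.1 in SKM, keeping the contribution of $v$ as well. Since $\|g_{-h}\|=\|g_h\|$, take $h>0$ to bound this norm. We have $\varphi_t=-\sum_{i\ge0}g_h(t-ih)$. The support of $g_h$ lies in $[1,h+d]$, so this sum has at most $d+1$ nonzero terms. Hence
$$
\|\varphi_t\|^2\le(d+1)\sum_{t'\equiv t\ (\mathrm{mod}\ h)}\|g_h(t')\|^2 .
$$
Summing over $h$ consecutive values $t>d$ gives $h\alpha^2\le(d+1)\|g_h\|^2$. Taking $1\le t\le d$ gives $\|v_t\|\le\|\varphi_t\|+\alpha\le2\sqrt{d+1}\,\|g_h\|$. Thus $\|g_h\|^2\ge c(|h|\alpha^2+\nu^2)$ for every $h\neq0$. Also,
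$$
|\langle g_h,\beta'+\beta''\rangle|\le\theta\bigl(\alpha\sqrt{|h|+d}+1\bigr)\|g_h\|\le1+(d+2)\theta\|g_h\|^2\le1+\tfrac14\|g_h\|^2 .
$$
This proves (D.2).

If $|h|\ge d$, then $v_{\cdot-h}$ is orthogonal to both $v$ and $\beta''$. Expanding $\Lambda(h)$, the expression inside the modulus in (D.3) equals
$$
\langle f_h,\beta'\rangle+\langle f_h,\beta''\rangle+\langle v_{\cdot-h}-v,\beta'-f_h\rangle .
$$
The three terms are bounded in modulus by $\theta|h|\alpha^2$, $\sqrt d\,\theta\alpha$ and $2\sqrt d(1+\theta)\alpha\nu$. ∎

### D.3 Gaussian maxima

For $\ell\ge1$, define $\psi(\ell)>0$ by $1-\Phi(\psi(\ell))=e^{-\ell}$. The usual Gaussian tail bounds give $\psi(\ell)\le\sqrt{2\ell}$, $\psi'(\ell)\le1/\psi(\ell)$, and $\psi(\ell)^2/\ell\to2$ as $\ell\to\infty$.

**Lemma D.2.** *Let $x\ge1$ and $\ell_h=\log m+x+2\log(1+|h|/m)$. With probability at least $1-Ce^{-x}$, for all $h$,*
$$
|S_h|\le\tfrac12c_\circ|h|\alpha^2+Cx,\qquad |V_h|\le\bar\nu\psi(\ell_h). \tag{D.4}
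$$
*There is a constant $K_0\ge d$ with the following property. If $\log m\ge K_0x$, then $u=\psi(\log m-\log(144dx))$ satisfies $u^2\ge1.95\log m$, and every interval $I$ of $m$ integers satisfies*
$$
P\Bigl(\max_{h\in I}V_h<\bar\nu u\Bigr)\le Ce^{-x}. \tag{D.5}
$$

*Proof.* By (D.1), $\operatorname{Var}(S_h-S_{h'})\le\frac94\alpha^2|h-h'|$. We apply the Sudakov–Fernique comparison with Brownian motion and then Gaussian concentration. For each $j\ge0$, with probability at least $1-2e^{-x-j}$,
$$
\max_{|h|\alpha^2\le2^jx}|S_h|\le Cx\sqrt{2^j(1+j)}\le c_\circ2^{j-2}x+C'x .
$$
A union bound over $j$ proves the first part of (D.4). The second follows from $\sum_he^{-\ell_h}\le3e^{-x}$.

The bound on $u$ holds for large $K_0$, since $m\ge e^{K_0}$ and $x\le\log m$. For (D.5), we may assume $\nu>0$. By (D.1) and Young's inequality, the correlation matrix $(\varrho_{ij})$ of $(V_h)_{h\in I}$ has norm at most $9d$. Hence $\sum_j\varrho_{ij}^2\le9d$ for each $i$. Each row therefore has at most $144d$ entries of modulus above $1/4$. Greedy selection gives a set $I'\subset I$ with $|I'|\ge m/(144d)$ on which all off-diagonal correlations have modulus at most $1/4$.

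The normal comparison lemma (Leadbetter et al., 1983, Theorem 4.2.1) states that
$$
P\Bigl(\max_{h\in I'}V_h\le\bar\nu u\Bigr)\le\Phi(u)^{|I'|}+\frac1{2\pi}\sum_{i<j\text{ in }I'}\frac{|\varrho_{ij}|}{\sqrt{1-\varrho_{ij}^2}}\exp\Bigl(-\frac{u^2}{1+|\varrho_{ij}|}\Bigr).
$$
The first term is at most $e^{-x}$, because $1-\Phi(u)=144dx/m$. By Cauchy–Schwarz, $\sum_{i<j}|\varrho_{ij}|\le Cm^{3/2}$. The second term is thus at most
$$
Cm^{3/2}e^{-4u^2/5}\le Cm^{-0.06}\le Ce^{-x}
$$
when $K_0\ge17$. ∎

### D.4 Localization in the projected model

**Proposition D.1.** *If $\theta\le\theta_0$, then $P(|\widehat h|\alpha^2>Cx)\le Ce^{-x}$ for every $x\ge1$. Moreover, as $\theta\to0$ and $\nu\to\infty$, uniformly in the remaining quantities,*
$$
P(\widehat h=0)\ge\Phi\Bigl(\frac\nu{1+\widehat\omega}-\sqrt{2\log m}\Bigr)-o(1). \tag{D.6}
$$

*Proof.* Work on (D.4), and put $z=|\widehat h|\alpha^2\ge|\widehat h|/m$. If $\widehat h\ne0$, then $\Lambda(\widehat h)\ge0$ and (D.2) give
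$$
z+\nu^2\le Cx+C\nu\sqrt{\log m+x+2\log(1+z)} .
$$
Absorbing $\nu$ and $\log(1+z)$ into the left side, we find a constant $C_1$ such that
$$
\widehat h\ne0\quad\Longrightarrow\quad z+\nu^2\le C_1(x+\log m). \tag{D.7}
$$

*The tail bound.* If $\log m<K_0x$, (D.7) already gives $z\le Cx$. Otherwise, (D.7) allows us to assume $\nu^2\le2C_1\log m$. In this case $m\ge\max(d,2)$, $m\alpha^2\le2$ and $\alpha(1+\nu)\le C$.

If $|\widehat h|\le2m$, then $z\le4$. If not, all integers with $m<|h|\le2m$ and the same sign as $\widehat h$ are candidates. Apply (D.5) to the two intervals of this form. Outside an event of probability $Ce^{-x}$, one such candidate $h'$ has $V_{h'}\ge\bar\nu u$.

We now use $\Lambda(\widehat h)\ge\Lambda(h')$ together with (D.3) and (D.4). The term $\Xi$ cancels, and we obtain
$$
\frac z8\le Cx+\bar\nu\{\psi(\ell_{\widehat h})-u\}\le Cx+\frac{\bar\nu}u\{x+2\log(1+z)+\log(144dx)\}.
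$$
The second inequality uses $\psi'\le1/\psi$. Since $\bar\nu/u\le C$, it follows that $z\le Cx$.

*Exact recovery.* It suffices to prove (D.6) along an arbitrary sequence, and we may pass to subsequences. If $\nu^2>2C_1\log m$, then (D.7) with $x=\nu^2/(2C_1)$ shows that $P(\widehat h=0)\to1$.

Suppose instead that $\nu^2\le2C_1\log m$. Then $m\to\infty$ and $\alpha(1+\nu)\to0$. For the finitely many $h$ with $0<|h|<d$, (D.2) gives $\Lambda(h)\le-c_\circ\nu^2+O_P(\nu)$, which is negative with probability tending to one.

For the other candidates, use (D.4) with $x=\sqrt\nu$. By concavity of the square root,
$$
V_h\le\bar\nu\sqrt{2\ell_h}\le\bar\nu\sqrt{2\log m}+C\{x+\log(1+|h|\alpha^2)\}.
$$
Substituting in (D.3), we get, with probability tending to one,
$$
\sup_{|h|\ge d}\Lambda(h)\le-V_0-\nu^2+\bar\nu\sqrt{2\log m}+\theta\nu+C\sqrt\nu .
$$
Since $V_0/\bar\nu$ is standard normal, the right side is negative with probability $\Phi(\nu^2/\bar\nu-\sqrt{2\log m}-o(1))$. Finally, $\nu^2/\bar\nu\ge\nu/(1+\widehat\omega)$. ∎

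### D.5 Completing the proof of Theorem 2.1

The estimator depends only on the six blocks. By Lemma B.1, making them independent and restricting to $\widehat\omega\le1/2$ costs the last two terms of (2.3).

If $xR>cn$, then (2.3) follows from $|\widehat\tau-\tau|\le n$. Otherwise, Lemma C.1 gives, with probability at least $1-Ce^{-x}$,
$$
\alpha^{-2}\le CR,\qquad \theta\le C\sqrt{x(R+\kappa^2)/n}\le\theta_0,
$$
provided $c$ is small. Proposition D.1 now proves (i).

For (ii), let $x\to\infty$ slowly in Lemma C.1. With probability tending to one, $\theta=o(1)$, $\log m\le\log_+R+C$, and
$$
\nu/(1+\widehat\omega)\ge(1-\epsilon_n)\sqrt J-o(1).
$$
Along subsequences with $R\to\infty$, we have $\sqrt{2\log m}\le\sqrt{2\log R}+o(1)$. Along subsequences with bounded $R$, the right side of (D.6) tends to one. In both cases, averaging (D.6) over the outer blocks gives (2.5). ∎

## E Proofs of optimality

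### E.1 Proof of Theorem 2.2

Let $l=\lceil\max(w_n,R/\log R)\rceil$, $K=\lfloor\sqrt{R/l}\rfloor$ and $u=\sqrt{2\log l}$. Then $l,K\to\infty$, $Kl=o(R)$, and $u=\sqrt{2\log R}+o(1)$. Choose $Kl$ consecutive dates in $\mathcal T_n$, the first being $\tau_0$, and divide them into $K$ intervals of length $l$. All dates $\tau$ below belong to this set.

*Reduction in case (i).* Give the estimator the additional observations $y_{1-d},\dots,y_0$. The data are then equivalent to these initial values and the filtered sequence (1.2). The initial values are independent of that sequence, and their law does not depend on $\tau$.

Let $P_\tau$ be the law of the data. Let $Q_\tau$ be the law obtained by replacing $\mathbf 1\{t>\tau\}$ in (1.2) with $\mathbf 1\{t>\tau_0\}$, leaving the transition layer at $\tau$. Let $Q$ be the same law with the transition layer removed. Then
$$
\mathrm{KL}(P_\tau,Q_\tau)=\tfrac12(\tau-\tau_0)\delta^2\le CKl/R\to0. \tag{E.1}
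$$

*Reduction in case (ii).* Take $A_1=\operatorname{diag}(\phi,0,\dots,0)$ with $\phi/(1-\phi)=\sqrt{JR}$, and give the first coordinate the intercept jump $R^{-1/2}\le\delta$. The transition energy is then $J$. Give the other $p-1$ coordinates mean $-\zeta/2$ before the change and $\zeta/2$ after it, where
$$
\zeta\sim N(0,b\mathbf I_{p-1}),\qquad b=2\delta^2/(p-1).
$$
With prior probability tending to one, $\delta\le\|\Delta_\mu\|\le2\delta$. It therefore suffices to treat the mixture laws, again denoted $P_\tau$.

Under $P_\tau$, each of the last $p-1$ series is $N(0,\mathbf I_n+b\,\iota_\tau\iota_\tau^\top)$, where $\iota_\tau(t)=\mathbf 1\{t>\tau\}-1/2$. With $h=\tau-\tau_0$, we have $\|\iota_\tau\|^2=n/4$ and $\iota_\tau^\top\iota_{\tau_0}=n/4-h/2$. By the Sherman–Morrison formula, the divergence between the joint laws of these series at $\tau$ and at $\tau_0$ is
$$
\frac{p-1}2\cdot\frac{b^2\{(n/4)^2-(n/4-h/2)^2\}}{1+bn/4}\le\frac{hn\delta^4}{2(p-1)+n\delta^2}\le\frac hR .
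$$
Define $Q_\tau$ and $Q$ as in case (i) on the first coordinate, and give the others their mixture law at $\tau_0$. Again $\mathrm{KL}(P_\tau,Q_\tau)\le CKl/R\to0$.

*The remaining spike.* In both cases,
$$
dQ_\tau/dQ=\exp(\sqrt JZ_\tau-J/2),
$$
where under $Q$ the $Z_\tau$ are standard normal and are independent at distance $d$ or more. If $J=0$, take $Z_\tau$ to be the first coordinate of the innovation at time $\tau+1$. For each of the $K$ intervals $\mathcal B$, set
$$
F_{\mathcal B}=\frac1l\sum_{\tau\in\mathcal B}e^{\sqrt JZ_\tau-J/2}\mathbf 1\{Z_\tau\le u\}.
$$
Its mean under $Q$ is $\Phi(u-\sqrt J)=1-\pi_n+o(1)$.

The exponent $2\sqrt Jz-J$ is at most $z^2$, and is nonpositive for $z\le0$. Each summand therefore has second moment at most
$$
1+\int_0^ue^{z^2/2}\,dz\le1+\int_0^ue^{uz/2}\,dz\le1+2l/u .
$$
It follows that $\operatorname{Var}_Q(F_{\mathcal B})\le2d(1/l+2/u)\to0$, uniformly in $J$ and $\mathcal B$.

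Any value of $\widetilde\tau$ is within distance $l$ of at most three intervals. Consequently,
$$
\begin{aligned}
\frac1{Kl}\sum_\tau Q_\tau(|\widetilde\tau-\tau|>w_n)
&\ge\frac1K\sum_{\mathcal B}E_Q\bigl[F_{\mathcal B}\mathbf 1\{\operatorname{dist}(\widetilde\tau,\mathcal B)>l\}\bigr]\\
&\ge(1-\pi_n)(1-3/K)-o(1).
\end{aligned}
$$
Pinsker's inequality transfers this bound from $Q_\tau$ to $P_\tau$. ∎

### E.2 Proof of Corollary 2.1

We first verify that the hypotheses of SKM imply (2.7). Their condition (2.24) is $p\log n=o(n\delta^2)$. Their Assumption 2.5 includes $\rho_n(1+\nu_n)\to0$, where
$$
\rho_n=\bar Q\gamma_p\sqrt{s\ell_{2,n}/n},\qquad \nu_n=\max_{q\le d}\frac{\|c_1+\dots+c_q\|}{q\|\Delta_\mu\|}.
$$
Their definitions (2.16)–(2.18) give $\bar Q\gtrsim\kappa^2$ and $\ell_{2,n}\ge\log(np)$. Since $\gamma_p\ge1$ and $\sqrt J/\delta\le C\nu_n$, (2.7) follows.

Under (2.7), $R\asymp\delta^{-2}$, and Proposition 2.1(b) verifies Assumption 2.3. Theorem 2.1(i) gives part (i). For the other parts we pass to subsequences, noting that the upper bounds hold along every sequence of dates in $\mathcal T_n$.

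If $\delta\to\infty$, part (i) gives exact recovery.

Suppose $\delta=O(1)$ and $J\to\infty$. Since $J\le C\kappa^2\delta^2$, we have $R=o(n)$. Proposition 2.1(b) and (2.7) give
$$
\widehat\omega(\sqrt J+\delta)=o_P(1),\qquad \gamma^2\|\widehat B\|_F^2/n=O_P(s\kappa^2/n)=o_P(1).
$$
Thus (2.4) holds for some $\epsilon_n=o(J^{-1/2})$. If $\delta\asymp1$, (2.5) gives exact recovery. If $\delta\to0$, it gives $P(\widehat\tau=\tau)\ge\pi_n-o(1)$.

The last bound is trivial if $\delta\to0$ and $J=O(1)$, since then $\pi_n\to0$. Whenever $\delta\to0$, Theorem 2.2(i) supplies the matching bound, and $\sqrt{2\log R}=\sqrt{2\log\delta^{-2}}+o(1)$.

Finally, suppose $\delta\asymp1$ and $J=O(1)$. By (1.2), the divergence between adjacent dates is at most $(\delta+2\sqrt J)^2/2=O(1)$. These dates cannot be distinguished with vanishing error, so exact recovery is impossible. This exhausts the cases. ∎

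## F Proof for multiple change points

*Proof of Theorem 3.1.* On the event of Assumption 3.1, the shortest estimated regime has length between $0.9\Delta_n$ and $1.1\Delta_n$. Hence $0.056\Delta_n<H<0.138\Delta_n$, which leaves at most two powers of two. Also,
$$
|t_j-\tau_j|\le H/2+\Delta_n/20\le2H,
$$
which leaves at most five values of $t_j$ for each $H$.

The selected segment for $\tau_j$ therefore belongs to a deterministic family of at most ten segments. Each has length $8H\asymp\Delta_n$ and contains $\tau_j$ in its middle half. Since $6H<\Delta_n$, it lies within the sample and contains no other change.

Apply (2.3) with $x=K\log(em_0)$, for fixed $K\ge1$, to every segment in these families, and bound the filter errors by Proposition 2.1. The probability that some error exceeds $CK\log(em_0)R_j$ is at most
$$
o(1)+Cm_0\bigl\{(em_0)^{-K}+n^{-2}+\sqrt p\,e^{-c\Delta_n/\kappa}\bigr\}\le Ce^{-K}+o(1).
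$$
Letting $K\to\infty$ completes the proof. ∎
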